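\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xs}{\mathcal{X}^{*}}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Delay Exponents for Straggler-Robust Distributed Optimization with Coded Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient coding lets a parameter server network keep optimizing while some of its workers straggle. In the SRDO algorithm of Atallah, Rahnavard and Enyioha, a server may decode from gradients evaluated at different outdated estimates, and almost sure convergence to a minimizer has been stated for bounded delays. We determine how fast the delays may grow on smooth convex problems. Let $H_k$ bound both the delays and the mixing time of the servers, and let the Robbins--Monro stepsizes $\alpha_k$ add up to less than a small constant over each delay window. If all decoding weights are nonnegative, all servers converge almost surely to a common minimizer. For an arbitrary code the same holds when $\sum_k\alpha_k^2\sqrt{H_k}<\infty$. For every code with a negative weight, the square root cannot be replaced by a smaller power. With $\alpha_k\asymp k^{-\theta}$ and $H_k\asymp k^{\beta}$, the critical exponent is $\beta=\theta$ for nonnegative codes and $\beta=\min\{\theta,4\theta-2\}$ for all other codes.
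\end{abstract}

\section{Introduction}
Large convex programs are routinely split over many machines, and the slowest machines then set the pace of the computation. One remedy is to proceed with outdated gradients \cite{TBA}. Another is the gradient coding of Tandon et al.\ \cite{Tandon}, which recovers a gradient from a subset of the workers. Atallah, Rahnavard and Enyioha \cite{ARE,ARE2} combined the two on a network of servers in their Straggler-Robust Distributed Optimization (SRDO) algorithm. Their main result states that, under uniformly bounded delays, all servers converge almost surely to the same minimizer.

Unbounded delays have been studied without coding. Zhou et al.\ \cite{Zhou} prove almost sure convergence to optimality for a single server, on a class wider than the convex one, when the gradients have bounded second moments. They allow delays $O(k^\beta)$, $\beta<1$, for stepsizes $1/k$, and take smaller stepsizes for linear or faster growth. Redder et al.\ \cite{Redder} prove stability of delayed stochastic approximation and convergence to an invariant set of its differential equation. They assume stability at infinity, and that the sum of the stepsizes over a delay window tends to zero. The same sum governs the delay-adaptive stepsizes of Wu et al.\ \cite{Wu}. Rates in expectation under large delays are given in \cite{MBEW,KSJ,Zheng}. On the coding side, Su and Li \cite{Su} recently observed that large decoding weights of both signs amplify staleness and destabilize training. To our knowledge, the delays under which the iterates of a coded method converge to a single minimizer have not been determined.

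We do so here. Treating staleness as a summable error leads to the condition $\sum_k\alpha_k^2H_k<\infty$, that is, $\beta<2\theta-1$. Our main result, Proposition~\ref{main}, replaces $H_k$ by $\sqrt{H_k}$ for every code and removes this factor for nonnegative codes. It covers linearly growing delays with stepsizes of order $1/k$, and row stochastic networks whose mixing time is unbounded. It does not assume bounded gradients, bounded iterates or a unique minimizer. Propositions~\ref{unstable} and~\ref{counter} show that the resulting exponents are optimal for every code.

\section{Problem Setup}
There are $n$ servers, indexed by $V=\{1,\dots,n\}$, and $p$ partitions. Partition $u$ holds $f^{(u)}=\sum_{l=1}^{n_u}f^{(u)}_l$ and is contacted with probability $\gamma_u\ge\gamma_{\min}>0$. With the remaining probability $\gamma_0\ge 0$ a server gets no connection, and we put $f^{(0)}=0$. The problem is
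\begin{equation}\label{problem}
\min_{x\in\R^N}F(x),\qquad F=\sum_{u=1}^p\gamma_uf^{(u)} .
\end{equation}
For equal $\gamma_1,\dots,\gamma_p$ this is the minimization of $\sum_uf^{(u)}$. For unequal probabilities, that sum is minimized by running the algorithm on the functions $f^{(u)}/\gamma_u$.

\subsection{Assumptions on the Functions and the Network}
Server $i$ keeps an estimate $v_i(k)$, with $v_i(0)$ deterministic, and the servers average with matrices $W(k)$. Write $\Phi(k,j)=W(k)\cdots W(j+1)$ and $\Phi(k,k)=I$. We fix a nondecreasing, possibly unbounded, sequence of positive integers $H_k$ and set
\[
S_k=\sum_{j=k}^{k+H_k-1}\alpha_j .
\]

\begin{assumption}[Convexity]\label{A1}
Each $f^{(u)}_l$ is convex with an $L$-Lipschitz gradient. The set $\Xs$ of minimizers of $F$ is nonempty. We denote the minimum by $F^*$.
\end{assumption}

\begin{assumption}[Row Stochastic Mixing]\label{A2}
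The matrices $W(k)$ are deterministic and row stochastic. There is $\rho<1$ such that, for every $k$, any two rows of $\Phi(k+H_k,k)$ are at total variation distance at most $\rho$.
\end{assumption}

\begin{assumption}[Growing Delays]\label{A3}
A gradient evaluated at $v_q(j)$ is used at iteration $k$ only if $j\le k\le j+H_j$.
\end{assumption}

\begin{assumption}[Choice of Partition]\label{A4}
There is a filtration $(\mathcal F_k)$ such that all choices made at iteration $k$ are $\mathcal F_{k+1}$-measurable, and the partition $\iota_i(k)$ contacted by server $i$ satisfies $\mathbb P(\iota_i(k)=u\mid\mathcal F_k)=\gamma_u$.
\end{assumption}

Thus stragglers and delays may be chosen by an adversary who sees the whole past and the current partitions.

\begin{assumption}[Stepsizes]\label{A5}
The stepsizes $\alpha_k>0$ are deterministic, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $L\limsup_kS_k<c_0$.
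\end{assumption}

Here $c_0>0$ is a constant fixed in the proofs. It depends only on $\rho$, $\gamma_{\min}$ and the constant $\Lambda$ of the code, defined in Section~\ref{coding}. When $H_k$ is bounded, $S_k\to0$ and the last condition is automatic.

\begin{remark}
Assumption~\ref{A2} holds with constant $H_k$ under the usual conditions: positive diagonals, positive weights bounded away from zero, and joint strong connectivity over bounded intervals \cite{NO}. It replaces Assumption~2 of \cite{ARE}, which asks for row sums equal to $1$ and column sums at most $1-\mu<1$. No square matrix has both properties, and we use no result of \cite{ARE,ARE2} in our proofs.
\end{remark}

\section{Main Algorithm: SRDO}
We analyze the iteration of \cite{ARE} unchanged.

{\bf Push step:} Each server sends $v_i(k)$ to some workers. Worker $j$ of partition $u$ evaluates the coded gradient $\sum_lB^{(u)}_{jl}\nabla f^{(u)}_l$ at an estimate it has received.

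{\bf Pull step:} Server $i$ contacts partition $u=\iota_i(k)$. It selects a row $A^{(u)}_{\mathrm{fit}}$ of the decoding matrix that is supported on the available workers, and forms
\begin{equation}\label{decode}
\hat g_i(k)=\sum_{j,l}\Theta_{jl}\nabla f^{(u)}_l(y_j),\qquad \Theta_{jl}=A^{(u)}_{\mathrm{fit},j}B^{(u)}_{jl}.
\end{equation}
The point $y_j$ used by worker $j$ may be any estimate, of any server, that Assumption~\ref{A3} allows. If $u=0$, then $\hat g_i(k)=0$.

{\bf Consensus step:} The servers compute
\begin{equation}\label{srdo}
x_i(k+1)=v_i(k)-\alpha_k\hat g_i(k),\qquad v_i(k+1)=\sum_{j=1}^n[W(k+1)]_{ij}\,x_j(k+1).
\end{equation}

\subsection{Remark on the Gradient Computation Scenarios}
Formula \eqref{decode} covers Scheme~1 of \cite{ARE}, where enough workers answer, and Scheme~3, where stored gradients complete the decoding row. We do not treat Scheme~2, which drops the missing terms. That scheme cannot converge without further assumptions: if all holders of a component straggle forever, the iterates do not depend on that component.

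\section{Background Material}\label{coding}
\subsection{Gradient Coding Scheme}
A gradient code \cite{Tandon} is a pair of matrices $(A,B)$ whose product has all entries equal to one. Hence the \emph{decoding weights} in \eqref{decode} satisfy $\sum_j\Theta_{jl}=1$ for each $l$. Let $\Lambda$ be the maximum of $\sum_{j,l}|\Theta_{jl}|$ over all partitions and decoding rows. Then $\Lambda\ge n_u\ge1$.

We call the code \emph{nonnegative} if all its decoding weights are nonnegative, and \emph{signed} otherwise. The uncoded scheme, fractional repetition codes \cite{Tandon} and binary codes such as \cite{Ou} are nonnegative. The three-worker code of \cite{Tandon} is signed, since it decodes $f_1+f_2+f_3$ as $2(f_1/2+f_2)-(f_2-f_3)$. The signs have no effect when all workers use the same point.

\section{Theoretical Analysis Background}
\subsection{Convexity of Functions}
In Sections V--VII and the Appendix we take $L=1$, by dividing the functions by $L$ and multiplying the stepsizes by $L$. Then $\nabla F$ is $\Lambda$-Lipschitz. Define the pseudometric
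\[
\omega(x,y)=\max_{u,l}\|\nabla f^{(u)}_l(x)-\nabla f^{(u)}_l(y)\|\le\|x-y\|.
\]
A convex $f$ with $1$-Lipschitz gradient satisfies $\frac12\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ \cite{BC}. Summing over the components gives
\begin{equation}\label{coco}
\tfrac12\gamma_{\min}\,\omega(x,y)^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle .
\end{equation}
The Moreau envelope of $f$ is $\env f(x)=\min_y\{f(y)+\frac12\|y-x\|^2\}$. For finite convex $f$ it is convex and differentiable, and its gradient $P$ at $x$ is characterized by $P\in\partial f(x-P)$ \cite{BC}.

\subsection{Absolute Probability Sequences}
There are probability vectors $\pi(k)$ with $\pi(k)^T\Phi(k,j)=\pi(j)^T$ for all $j\le k$ \cite{Blackwell}. To obtain them, let $t\to\infty$ along a subsequence on which the first row of $\Phi(t,k)$ converges for every $k$.

\subsection{Supermartingale Convergence Result}
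\begin{thm}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $Y_m,a_m,b_m$ be nonnegative and adapted to $(\mathcal G_m)$, with $\E[Y_{m+1}\mid\mathcal G_m]\le(1+a_m)Y_m+b_m$. If $\sum_m(a_m+b_m)<\infty$ a.s., then $Y_m$ converges a.s.\ to a finite limit.
\end{thm}

\section{Convergence Analysis for SRDO}
We group the iterations into epochs, as is common for asynchronous methods \cite{MIM}.

\begin{define}
Let $k_0=0$, $h_m=H_{k_m}$, $k_{m+1}=k_m+h_m$ and $I_m=\{k_m,\dots,k_{m+1}-1\}$. Write $\E_m=\E[\,\cdot\mid\mathcal F_{k_m}]$ and
\[
s_m=\sum_{k\in I_m}\alpha_k,\quad q_m=\sum_{k\in I_m}\alpha_k^2,\quad Z_m=\sum_i\pi_i(k_m)v_i(k_m),\quad g_m=\nabla F(Z_m),\quad\phi_m=F(Z_m)-F^*.
\]
Let $D_m$ and $\Omega_m$ be the maxima of $\|v_i(k)-Z_m\|$ and of $\omega(v_i(k),Z_m)$ over $i\in V$ and $k_{m-1}\le k\le k_{m+1}$. For $k\in I_m$ let $\xi_i(k)=\nabla f^{(\iota_i(k))}(Z_m)-g_m$, and put
\[
\Xi_m=\max_{i\in V,\ k_m\le k\le k_{m+1}}\Big\|\sum_{j=k_m}^{k-1}\alpha_j[\Phi(k,j)\xi(j)]_i\Big\| .
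\]
\end{define}

If $j<k_{m-1}$, then $j+H_j<k_m$. So epoch $m$ uses only estimates of index at least $k_{m-1}$, and
\begin{equation}\label{split}
\|\hat g_i(k)-g_m-\xi_i(k)\|\le\Lambda\Omega_m\qquad(k\in I_m).
\end{equation}
Averaging \eqref{srdo} with the vectors $\pi(k)$ gives
\begin{equation}\label{Zstep}
Z_{m+1}=Z_m-\sum_{k\in I_m}\alpha_k\sum_i\pi_i(k)\hat g_i(k)=Z_m-s_mg_m-\zeta_m-s_me_m,
\end{equation}
where $\|e_m\|\le\Lambda\Omega_m$ and $\zeta_m=\pi(k_{m+1})^T\sum_{k\in I_m}\alpha_k\Phi(k_{m+1},k)\xi(k)$. Thus $\E_m\zeta_m=0$ and $\|\zeta_m\|\le\Xi_m$.

For signed codes we must bound how much the gradients vary within an epoch. The Moreau envelope is a familiar potential for stochastic methods \cite{DD}. We use the gap between $F$ and its envelope, whose decrease controls this variation.

\begin{define}
Let $P_m=\nabla\env F(Z_m)$, and set
\begin{gather*}
G_m=F(Z_m)-\env F(Z_m),\qquad \delta_m=F(Z_m)-F(Z_m-s_mP_m)-s_m\|P_m\|^2,\\
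\Psi_m=\delta_m+s_m\|g_m-P_m\|^2 .
\end{gather*}
\end{define}
By convexity, $0\le G_m\le\frac12\|g_m\|^2$.

Below, $C$ denotes constants that depend only on $\Lambda,\gamma_{\min},\rho$. Constants $C'$ may depend on all the data, but not on the indices $m,M,k$. We take $c_0\le1/(6\Lambda)$ and decrease it finitely many times in terms of $\rho$ and the constants $C$. Fix $m_0\ge2$ such that $s_m\le c_0$ for $m\ge m_0-1$, and abbreviate $\sum^M=\sum_{m=m_0}^M$. Each iterate is a bounded random variable, so all finite sums below have finite expectation. Deterministic weights $w_m$ are \emph{admissible} if $w_{m_0}=1$ and $w_m\le w_{m+1}\le(1+3\Lambda s_m)w_m$.

The next three lemmas hold under Assumptions \ref{A1}--\ref{A5} for $m,M\ge m_0$. They are proved in the Appendix.

\begin{lem}\label{noise}
We have $\max_u\|\nabla f^{(u)}(Z_m)\|^2\le C'(1+\phi_m)$ and $\E_m\Xi_m^2\le C'q_m(1+\phi_m)$.
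\end{lem}

\begin{lem}\label{errors}
We have $0\le\delta_m\le\Psi_m\le s_m\|g_m\|^2$. For admissible weights,
\begin{align}
\textstyle\sum^Mw_m\E\Omega_m^2&\le\textstyle C'+C\sum^Mw_m\E[\Psi_m+\Xi_m^2],\label{Omega}\\
\textstyle\sum^Mw_m\E D_m^2&\le\textstyle C'+C\sum^Mw_m\E[s_m\|g_m\|^2+\Xi_m^2].\label{D}
\end{align}
\end{lem}

\begin{lem}\label{descent}
Let $x^*\in\Xs$ and $r_m=\|Z_m-x^*\|$. Then
\begin{align}
\E_m\phi_{m+1}&\le\phi_m-\tfrac12s_m\|g_m\|^2+C\,\E_m[s_m\Omega_m^2+\Xi_m^2],\label{da}\\
\E_mG_{m+1}&\le G_m-\tfrac12\Psi_m+C\,\E_m[s_m\Omega_m^2+\Xi_m^2],\label{db}\\
\E_mr_{m+1}^2&\le r_m^2-2s_m\phi_m+\E_m[2\Lambda s_mr_m\Omega_m+D_m^2].\label{dc}
\end{align}
If the code is nonnegative, then also
\begin{equation}\label{dd}
\E_mr_{m+1}^2\le r_m^2-2s_m\phi_m+(1+\Lambda)\E_mD_m^2 .
\end{equation}
\end{lem}

\begin{prop}[Main result]\label{main}
Let Assumptions \ref{A1}--\ref{A5} hold. Then $F(v_i(k))\to F^*$ a.s.\ for all $i\in V$. Suppose in addition that
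\begin{enumerate}
\item[(a)] the code is nonnegative, or
\item[(b)] $\sum_k\alpha_k^2\sqrt{H_k}<\infty$.
\end{enumerate}
Then, with probability $1$, all the sequences $\{x_i(k)\}$ and $\{v_i(k)\}$, $i\in V$, converge to one common point of $\Xs$.
\end{prop}

\begin{proof}
\emph{Step 1: stability.} Let $w_m$ be admissible. Multiply \eqref{da} by $w_{m+1}\in[w_m,2w_m]$, take expectations and sum. By Lemma~\ref{errors}, the terms in $\Omega_m$ contribute at most $C'+Cc_0\sum^Mw_m\E[s_m\|g_m\|^2+\Xi_m^2]$. For small $c_0$, Lemma~\ref{noise} then gives
\begin{equation}\label{master}
w_{M+1}\E\phi_{M+1}+\tfrac14\textstyle\sum^Mw_ms_m\E\|g_m\|^2
\le C'+\sum^M(w_{m+1}-w_m)\E\phi_m+C'\sum^Mw_mq_m(1+\E\phi_m).
\end{equation}
Take $w_m=1$. Since $\sum_mq_m<\infty$, the discrete Gronwall inequality and Lemmas \ref{noise} and \ref{errors} yield
\begin{equation}\label{summable}
\sup_m\E\phi_m<\infty,\qquad\E\Xi_m^2\le C'q_m,\qquad\sum_m\E\big[s_m\|g_m\|^2+\Omega_m^2+D_m^2\big]<\infty .
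\end{equation}
By \eqref{split} and Lemma~\ref{noise}, $\max_{k\in I_m}\alpha_k^2\|\hat g_i(k)\|^2\le C'q_m(1+\phi_m+\Omega_m^2)$, which also has summable expectations. Hence
\begin{equation}\label{track}
\max_{i\in V,\ k\in I_m}\big(\|v_i(k)-Z_m\|+\|x_i(k+1)-Z_m\|\big)\to0\quad\text{a.s.}
\end{equation}

\emph{Step 2: function values.} Fix $x^*\in\Xs$. Put
\[
X_M=\textstyle\sum^Ms_m(\E\Omega_m^2)^{1/2},\qquad R_M=\max_{m_0\le m\le M+1}(\E r_m^2)^{1/2}.
\]
Summing \eqref{dc} up to any $M'\le M$ gives $\E r_{M'+1}^2+2\sum^{M'}s_m\E\phi_m\le C'+2\Lambda X_MR_M$. It follows that $R_M\le C'(1+X_M)$, and then that
\begin{equation}\label{values}
\textstyle\sum^Ms_m\E\phi_m\le C'(1+X_M^2).
\end{equation}
We have $\sum_ms_m\E\Omega_m^2<\infty$ and $\sum_ms_m=\infty$. The Cauchy--Schwarz inequality, applied to the tail of $X_M$, therefore gives $X_M^2=o(\sum^Ms_m)$. So $\liminf_m\E\phi_m=0$. By \eqref{da}, \eqref{summable} and Theorem~\ref{RS}, $\phi_m$ converges a.s., and its limit is $0$ by Fatou's lemma. The first assertion now follows from \eqref{track}, the smoothness of $F$ and $\|g_m\|^2\le2\Lambda\phi_m$.

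\emph{Step 3: under (b), $X_M$ is bounded.} Define
\[
\mu_{m_0}=1,\qquad\mu_{m+1}=\min\{\mu_m+s_m,\ h_{m+1}^{1/4}\}.
\]
Since $h_m$ is nondecreasing, so is $\mu_m$. Both $\mu_m$ and $\mu_m^2$ are admissible, and
\[
\sum_m\mu_m^2q_m\le\sum_m\sqrt{h_m}\,q_m\le\sum_k\alpha_k^2\sqrt{H_k}<\infty .
\]
If $\mu_{m+1}=\mu_m+s_m$, then $s_m^2/\mu_{m+1}^2\le1/\mu_m-1/\mu_{m+1}$. Otherwise $s_m^2\le h_mq_m$ gives $s_m^2/\mu_{m+1}^2\le\sqrt{h_m}\,q_m$. As $\mu_{m+1}\le2\mu_m$, we conclude that $\sum_ms_m^2/\mu_m^2<\infty$.

Use \eqref{master} with $w_m=\mu_m$. From $\mu_{m+1}-\mu_m\le s_m$ and \eqref{values},
\[
\textstyle\sum^M\mu_ms_m\E\|g_m\|^2\le C'(1+X_M^2).
\]
Next multiply \eqref{db} by $\mu_{m+1}^2$, take expectations and sum. Since $(\mu_{m+1}^2-\mu_m^2)G_m\le\frac32\mu_ms_m\|g_m\|^2$, we get
\[
\textstyle\sum^M\mu_m^2\E\Psi_m\le C'(1+X_M^2)+Cc_0\sum^M\mu_m^2\E\Omega_m^2 .
\]
Insert this into \eqref{Omega} with $w_m=\mu_m^2$. For small $c_0$ we obtain $\sum^M\mu_m^2\E\Omega_m^2\le C'(1+X_M^2)$. So for any $M'<M$, by the Cauchy--Schwarz inequality,
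\[
X_M\le X_{M'}+C'\Big(\sum_{m>M'}s_m^2/\mu_m^2\Big)^{1/2}(1+X_M).
\]
Fix $M'$ so large that the coefficient of $1+X_M$ is at most $\frac12$. Then $X_M\le2X_{M'}+1$ for all $M$.

\emph{Step 4: the iterates.} For each $x^*\in\Xs$, the sequence $r_m$ converges a.s.\ by Theorem~\ref{RS}. Under (a) we apply that theorem to \eqref{dd}, using \eqref{summable}. Under (b) we apply it to \eqref{dc}, using also $2r_m\le1+r_m^2$ and $\E\sum_ms_m\E_m\Omega_m\le\sup_MX_M<\infty$.

Almost surely, then, $\|Z_m-x^*\|$ converges for all $x^*$ in a countable dense subset of $\Xs$, and hence for all $x^*\in\Xs$. In particular $Z_m$ is bounded. Any of its accumulation points $\bar x$ lies in $\Xs$ by Step~2, so $\|Z_m-\bar x\|\to0$. Now \eqref{track} completes the proof.
\end{proof}

\begin{remark}
Assumption~\ref{A1} asks for convex components, as \cite{ARE2} does. For bounded $H_k$ it is enough that the components be smooth and the sums $f^{(u)}$ convex, as in \cite{ARE}. Indeed, the proofs of Lemma~\ref{noise}, \eqref{D}, \eqref{da} and \eqref{dc} use no more than this. Steps 1, 2 and 4 go through with $\Omega_m\le D_m$. Finally $\sum_ms_m^2<\infty$ bounds $X_M$ directly, without Step~3.
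\end{remark}

\section{Convergence Rate}
Under strong convexity, neither the delays nor the signs of the code change the usual order of the error of stochastic gradient descent.

\begin{prop}
Let Assumptions \ref{A1}--\ref{A5} hold, let $F$ be $\sigma$-strongly convex, and let $\alpha_k=a(k+1)^{-\theta}$ with $\frac12<\theta\le1$. If $\theta=1$, assume $a\sigma>8$. Then $\E\|v_i(k)-x^*\|^2=O(k^{-\theta})$ for all $i\in V$.
\end{prop}

\begin{proof}
The weights $w_{m+1}=(1+\sigma s_m/4)w_m$ are admissible because $\sigma\le\Lambda$. Since $\|g_m\|^2\ge2\sigma\phi_m$, we have $(w_{m+1}-w_m)\phi_m\le\frac18w_ms_m\|g_m\|^2$. Hence \eqref{master}, \eqref{summable} and \eqref{D} give
\[
w_M\E[\phi_M+D_M^2]\le C'\big(1+\textstyle\sum^Mw_mq_m\big).
\]
Let $t_k=\sum_{j<k}\alpha_j$ and $k\in I_M$. We have $w_{m+1}\ge e^{\sigma s_m/8}w_m$, and the indices $j\ge k$ contribute at most $\alpha_k$ to $q_M$. Therefore
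\[
\E\|v_i(k)-x^*\|^2\le C'\Big(e^{-\sigma t_k/8}+\alpha_k+\sum_{j<k}\alpha_j^2e^{-\sigma(t_k-t_j)/8}\Big).
\]
For $\theta<1$, the terms with $j<k/2$ decay faster than any power of $k$, and the others add up to $O(\alpha_k)$. For $\theta=1$, the exponential in the sum is of order $((j+1)/k)^{a\sigma/8}$, and the bound is $O(1/k)$.
\end{proof}

\section{Examples of Non-Convergence}
In this section
\begin{equation}\label{poly}
\alpha_k=a(k+1)^{-\theta},\qquad H_k=\lceil b(k+1)^\beta\rceil,\qquad a,b>0,\quad\tfrac12<\theta\le1,\quad\beta\ge0 .
\end{equation}
Both examples have a single server. The first is the usual instability of a delayed gradient step.

\begin{prop}\label{unstable}
If $\beta>\theta$, then for every code there is an instance satisfying Assumptions \ref{A1}--\ref{A4} whose iterates are unbounded.
\end{prop}
\begin{proof}
Take $p=1$, $\gamma_1=1$ and $v(0)=1$. Let one component be $Lx^2/2$ and the others zero, with $L$ chosen so that $Ls_m\ne1$ for all $m$. Let all workers use $v(k_m)$ throughout $I_m$. Then $v(k_{m+1})=(1-Ls_m)v(k_m)$, and $s_m\to\infty$.
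\end{proof}

\begin{prop}\label{counter}
Let $\theta<\frac23$, $\beta>4\theta-2$ and $\delta>0$. For every signed code there is an instance satisfying Assumptions \ref{A1}--\ref{A4}, with $\Xs$ compact, such that with probability at least $1-\delta$ the iterates are bounded and do not converge. If $\beta<\theta$, Assumption~\ref{A5} holds as well.
\end{prop}

The idea is as follows. Sampling noise moves one coordinate $z$ over a range of about $\alpha_k\sqrt{H_k}$ within a delay window. We make the other partial derivatives locally periodic in $z$, with a somewhat shorter period. Choosing a delay then amounts to choosing a gradient from a list. A negative weight lets two such gradients almost cancel, and what remains drives the iterate around a closed polygon. The polygon is a lacunary coil of the kind used in Assouad's embedding \cite{Assouad}. For other non-convergence phenomena in smooth convex optimization, see Bolte and Pauwels \cite{BP}.

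\begin{proof}
Symbols introduced in this proof are local to it. Rescaling the functions, we take $a=1$.

\emph{Step 1: reduction and parameters.} Fix a decoding row and a column $l$ that contains a negative weight. The negative weights in this column add up to $-K<0$ and the positive ones to $1+K$. Write $v=(x,z)$ with $z\in\R$. Take $p=2$, $\gamma_1=\gamma_2=\frac12$, $f^{(1)}_l=h+z$ and $f^{(2)}_l=h-z$, with all other components zero. Then $F=h$. If the workers of positive weight use $v^+$ and the others use $v^-$, the iteration is
\begin{equation}\label{reduced}
v(k+1)=v(k)-\alpha_k\big[(1+K)\nabla h(v^+)-K\nabla h(v^-)+(0,\xi_k)\big],
\end{equation}
where the $\xi_k$ are independent uniform signs.

Choose $\beta_1,\beta_2$ and an integer $r\ge20$ with
\begin{equation}\label{exponents}
4\theta-2<\beta_1<\beta_2<\min\{\beta,\theta\},\qquad\frac{17}{r-5}<\frac{\beta_1}2-(2\theta-1).
\end{equation}
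Let $x=(w,y)\in\mathbb C^r\times\R$, with the real inner product, so that $N=2r+2$. Stage $m\ge1$ of the construction has height $y_m=4^{-m}$ and an integer parameter $M=M_m$, where $M_{m+1}=M_m^2$. Suppressing the index $m$, put
\[
T=M^r,\qquad\epsilon=1/T,\qquad\lambda=\epsilon M^4,\qquad\ell=\epsilon M^6,\qquad P=(4M^{10}+2)\ell\le\epsilon M^{17}.
\]
All estimates are asserted for $M_1$ sufficiently large, uniformly in $m$, with constants $C$ independent of $m$ and $M_1$. Note that $M_my_m\ge M_1/4$.

The \emph{phases} of stage $m$ are the sets $[2j\ell,(2j+1)\ell]+P\mathbb Z$, numbered by $j=0,\dots,2M^{10}$. Distinct phases are at distance at least $\ell$.

\emph{Step 2: the polygon.} For $i\in\mathbb Z/T\mathbb Z$, let $|i|$ be the cyclic distance to $0$. With $\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t)$, define
\[
c_i=\big(M^{-j}(\mathrm e(M^ji/T)-1)\big)_{j=0}^{r-1},\qquad\nu_i=M\big(\mathrm e(M^ji/T)\big)_{j=0}^{r-1}.
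\]
Then $c_0=0$, $\|c_i\|\le3$, $\|\nu_i\|=M\sqrt r$, and
\begin{equation}\label{coil}
\|c_i-c_{i'}\|\le2\pi\sqrt r\,\epsilon|i-i'|,\qquad\langle\nu_i,c_i-c_{i'}\rangle\ge4\epsilon|i-i'| .
\end{equation}
The first bound is immediate. For the second, let $t=\epsilon|i-i'|\in[1/T,1/2]$. The inner product equals $\sum_jM^{1-j}(1-\cos2\pi M^jt)$. Take the largest $j\le r-1$ with $M^jt\le\frac12$. Then $M^{j+1}t\ge\frac12$, and this term alone is at least $8M^{1-j}(M^jt)^2\ge4t$.

\emph{Step 3: a deterministic path.} Let $\psi$ be the convex function that vanishes on $(-\infty,0]$ and has slope $\epsilon_m$ on $(y_m/2,y_m)$, slope $\lambda_m$ on $(y_m,2y_m)$, and slope $\lambda_1$ beyond $2y_1$. Let $\chi=(\env\psi)'$. This function is nondecreasing, and
\begin{equation}\label{chi}
\chi=\lambda\ \text{ on }[y_m+\lambda,2y_m],\qquad\chi=\epsilon\ \text{ on }[3y_m/4,y_m].
\end{equation}
Define $\bar x(k)=(\bar w(k),\bar y(k))$, starting from $(0,\frac12)$, as follows. In a \emph{transit} iteration,
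\[
\bar x(k+1)=\bar x(k)-\alpha_k(0,\chi(\bar y(k))).
\]
The first time that $\bar y\le y_m+2\lambda$, transit is interrupted by \emph{lap} $m$. The lap consists of $T$ consecutive blocks of iterations, $i=0,\dots,T-1$, whose stepsizes add up to numbers $\sigma_i\in[1,2]$. In block $i$,
\[
\bar x(k+1)=\bar x(k)+\alpha_k\kappa_i,\qquad\kappa_i=(c_{i+1}-c_i,\,-4\lambda/T)/\sigma_i,\qquad\|\kappa_i\|\le C\epsilon .
\]
The lap starts at a height in $(y_m+\lambda,y_m+2\lambda]$, takes $\bar w$ once around the polygon, and ends $4\lambda$ lower with $\bar w=0$. Transit then resumes. Every lap takes place, because $\sum_k\alpha_k=\infty$. The first coordinate of $\bar w$ goes around a unit circle in each lap, so $\bar x(k)$ is bounded and does not converge.

Call $k$ \emph{$m$-critical} if $|\bar y(k)-y_m|\le2\epsilon M^8$. This includes all iterations of lap $m$. We estimate the elapsed time $\sum_{j<k}\alpha_j\asymp k^{1-\theta}$ at such a $k$. No step lowers $\bar y$ by more than $\bar y/100$, and the speed is at most $\lambda$ below height $2y_m$. So the path has spent a time of at least $y_m/(2\lambda)\ge TM^{-5}$ below that height. On the other hand, all earlier transit had speed at least $\epsilon$, and each lap $m'$ lasts at most $2T_{m'}$. Thus
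\[
TM^{-5}/C\le k^{1-\theta}\le CT .
\]
Let $J_k=\{k-\lfloor k^{\beta_2}\rfloor,\dots,k\}$. These bounds and \eqref{exponents} give, for all $j\in J_k$,
\begin{equation}\label{window}
k\le j+H_j,\qquad\sum_{t\in J_k}\alpha_t<1,\qquad\|\bar x(j)-\bar x(k)\|\le\lambda,\qquad4\alpha_j\le\ell .
\end{equation}
For the last inequality we used $\alpha_j\le Ck^{-\theta}\le Ck^{\theta-1}\le C\epsilon M^5$. In particular, $J_k$ contains no critical iteration of another stage. Since $M^{r-5}\le Ck$, we also have
\begin{equation}\label{period}
P\le Ck^{\theta-1+17/(r-5)}=o(\alpha_kk^{\beta_1/2}).
\end{equation}

\emph{Step 4: the function.} For stage $m$ let $x_i=(c_i,y_m)$ and $n_i=\epsilon M(\nu_i,M^2)$. Define
\[
g_i^+=Kn_i,\qquad g_i^-=(1+K)n_i+\kappa_i/K,\qquad A_i^\pm(x)=\psi(y_m)+\epsilon^2M^{10}+\langle g_i^\pm,x-x_i\rangle .
\]
From these definitions and \eqref{coil},
\begin{equation}\label{slopes}
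(1+K)g_i^+-Kg_i^-=-\kappa_i,\qquad\|g_i^\pm\|\le\lambda,\qquad\langle g_i^\pm,x_{i'}-x_i\rangle\le-\epsilon^2|i-i'| .
\end{equation}
The $w$-part of $g_i^\pm$ has norm at most $C\epsilon M^2$, and its $y$-part lies in $[K\epsilon M^3,(1+K)\epsilon M^3]$. The one-sided slopes of $\psi$ at $y_m$ are $\epsilon$ and $\epsilon M^4$. Using \eqref{slopes} with $i'=0$, we get
\begin{equation}\label{below}
A_i^\pm(w,y)\le\psi(y)+\epsilon^2M^{10}+C\epsilon M^2\|w\|-\tfrac12K\epsilon M^3|y-y_m| .
\end{equation}
Consequently $A_i^\pm(w,y)\le\psi(y)$ in each of the two cases
\begin{equation}\label{inactive}
\text{(i)}\ \ \|w\|\le4,\ |y-y_m|\ge y_m/2;\qquad\quad\text{(ii)}\ \ w=0,\ |y-y_m|\ge\epsilon M^8 .
\end{equation}

A \emph{piece} is an affine function $A(x)$ together with a set $\mathcal Z_A\subset\R$. We use two kinds. The first are the supporting lines of $\psi(y)$, with $\mathcal Z_A=\R$. The second are the $A_i^\pm$ of all stages. For these, $\mathcal Z_A$ is the phase of the same stage assigned to the pair $(\pm,\ i\bmod M^{10})$ by a fixed bijection onto $\{1,\dots,2M^{10}\}$. Phase $0$ is assigned to no piece. Put
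\[
U(x,z)=\sup_A\big\{A(x)-\tfrac14\dist(z,\mathcal Z_A)^2\big\},\qquad h=\env U+\tfrac12z^2 .
\]
The pieces have bounded slopes and are nonpositive at $x=0$. So $U$ is finite, $U\ge\psi\ge0$ and $U(0)=0$. Hence $h\ge0=h(0)$.

The function $U+z^2/4$ is convex, because $z^2-\dist(z,\mathcal Z)^2=\sup_{t\in\mathcal Z}(2tz-t^2)$. The identity
\[
h(x,z)=\min_{x',z'}\big\{U(x',z')+\tfrac14z'^2+\tfrac12\|x-x'\|^2+(z-z'/2)^2\big\}
\]
then shows that $h$ is convex. Moreover $\frac12\|\cdot\|^2-\env U$ is the conjugate of the $\frac12$-strongly convex function $U+\frac12\|\cdot\|^2$. So $h$ has a Lipschitz gradient, and $\nabla\env U(v)=v-v'$, where $v'$ is the minimizer that defines $\env U(v)$.

We will compute gradients by the following rule:
\begin{equation}\label{rule}
z\in\mathcal Z_A\ \text{ and }\ U(x-\nabla A,z)=A(x-\nabla A)\quad\Longrightarrow\quad\nabla h(x,z)=(\nabla A,z).
\end{equation}
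Indeed, $z\in\mathcal Z_A$ gives $U(v')+\frac12\|v'-v\|^2\ge A(x')+\frac12\|x'-x\|^2$ for all $v'=(x',z')$. The right side is least at $x'=x-\nabla A$, and equality holds at $v'=(x-\nabla A,z)$.

Adding to $h$ half the squared distance to the ball of radius $10$ about the origin makes $\Xs$ compact. This does not affect the gradients computed below, which are all taken inside that ball.

\emph{Step 5: the delays.} Start from $v(0)=(\bar x(0),0)$. If $k$ is not critical, let $v^\pm=v(k)$. If $k$ is $m$-critical, each sign requests a phase. In block $i$ of the lap, the sign $\pm$ requests the phase of $A_i^\pm$. In transit, both signs request phase $0$. Let $v^\pm=v(j)$ for the latest $j\in J_k$ such that $z(j)$ lies in the requested phase and $|z(j)-z(k)|\le2P$. If there is no such $j$, declare a \emph{failure} and use no delays from then on. By \eqref{window}, this rule obeys Assumption~\ref{A3}.

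We claim that, until the first failure, $x(k)=\bar x(k)$ and
\begin{equation}\label{zrec}
z(k+1)=z(k)-\alpha_k\big(z(k)+\xi_k+\eta_k\big),
\end{equation}
where $|\eta_k|\le(2+4K)P\le1$ if $k$ is $m$-critical, and $\eta_k=0$ if $k$ is not critical. Note that \eqref{zrec} keeps $|z(k)|\le2$. We argue by induction on $k$, in three cases.

Suppose $k$ is not critical. Then $\bar w(k)=0$, and $y'=\bar y(k)-\chi(\bar y(k))$ satisfies $|y'-y_m|\ge\epsilon M^8$ for every stage. Otherwise $\chi(\bar y(k))\in\partial\psi(y')$ would be at most $\lambda$, and $k$ would be $m$-critical. By \eqref{inactive}(ii), rule \eqref{rule} applies to the supporting line of slope $\chi(\bar y(k))$. So \eqref{reduced} makes the transit step.

Suppose $k$ is an $m$-critical transit iteration, and let $j$ be the selected index. Then $\|\bar w(j)\|\le C\epsilon$ by \eqref{window}. Consider the point $\bar x(j)-(0,\chi(\bar y(j)))$. There, by \eqref{below}, the pieces of stage $m$ exceed $\psi$ by at most $2\epsilon^2M^{10}$. This is less than their penalty in phase $0$, which is at least $\ell^2/4=\epsilon^2M^{12}/4$. The pieces of other stages are at most $\psi$ by \eqref{inactive}(i). So \eqref{rule} applies to the supporting line of slope $\chi(\bar y(j))$. By \eqref{chi} and \eqref{window}, $\chi(\bar y(j))$ and $\chi(\bar y(k))$ both equal $\lambda$ before the lap and both equal $\epsilon$ after it. Again \eqref{reduced} makes the transit step.

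Suppose $k$ lies in block $i$ of lap $m$. Fix a sign, let $j$ be its selected index, and put $x'=\bar x(j)-g_i^\pm$. Then $\|x'-x_i\|\le6\lambda\le\epsilon M^5$, so
\[
A_i^\pm(x')\ge\psi(y_m)+\epsilon^2(M^{10}-M^9).
\]
At $x'$ we have $\psi\le\psi(y_m)+\epsilon^2M^9$, and the pieces of other stages are at most $\psi$ by \eqref{inactive}(i). By \eqref{slopes}, a piece of stage $m$ with index $i'$ is at most
\[
\psi(y_m)+\epsilon^2(M^{10}+M^9-|i-i'|).
\]
If it is a different piece of the same phase, then $|i-i'|\ge M^{10}$. If it belongs to another phase, its penalty at $z(j)$ is at least $\epsilon^2M^{12}/4$. Hence $A_i^\pm$ attains the supremum, and \eqref{rule} gives $\nabla h(v^\pm)=(g_i^\pm,z(j))$. By \eqref{slopes}, the iteration \eqref{reduced} moves $x$ by $\alpha_k\kappa_i$.

In all three cases the last coordinate of $\nabla h(v^\pm)$ equals that of $v^\pm$. This gives \eqref{zrec} and proves the claim.

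\emph{Step 6: failure is unlikely.} Suppose the first failure occurs at an $m$-critical $k$. On $J_k$ the increments of $z$ are at most $4\alpha_j\le\ell$. Every interval of length $2P$ contains a full subinterval of each phase. If $z$, followed backwards from $k$, left $[z(k)-2P,z(k)+2P]$ within $J_k$, it would first visit every phase, and there would be no failure. Therefore $|z(j)-z(k)|\le2P$ throughout $J_k$.

Let $d=\lfloor k^{\beta_1}\rfloor$. The window contains at least $k^{\beta_2-\beta_1}-2$ consecutive runs of $d$ steps. By \eqref{zrec} and \eqref{window}, each run, starting at $j$ say, satisfies
\begin{equation}\label{small}
\Big|\sum_{t=j}^{j+d-1}\alpha_t\xi_t+z(j)\sum_{t=j}^{j+d-1}\alpha_t\Big|\le CP .
\end{equation}
We use the Littlewood--Offord inequality of Erd\H os \cite{Erdos}: a sum of $d$ independent uniform signs with coefficients at least $\alpha$ lies in a given open interval of length $2\alpha$ with probability at most $2^{-d}\binom d{\lfloor d/2\rfloor}\le d^{-1/2}$. Given $\mathcal F_j$, the event \eqref{small} thus has probability at most $C(1+P/\alpha_k)d^{-1/2}$. By \eqref{period}, this is at most $\frac12$.

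So the first failure occurs at $k$ with probability at most $4\cdot2^{-k^{\beta_2-\beta_1}}$. These bounds are summable, and the first critical iteration tends to infinity with $M_1$. For large $M_1$ there is therefore no failure with probability at least $1-\delta$. On that event $x(k)=\bar x(k)$ for all $k$. Finally, if $\beta<\theta$, then $S_k\to0$ and Assumption~\ref{A5} holds.
\end{proof}

\begin{cor}\label{exponent}
Fix a code and the schedules \eqref{poly}, and let
\[
\beta^*=\begin{cases}\theta&\text{if the code is nonnegative},\\ \min\{\theta,\,4\theta-2\}&\text{if the code is signed}.\end{cases}
\]
If $\beta<\beta^*$, SRDO converges a.s.\ to a common minimizer on every instance satisfying Assumptions \ref{A1}--\ref{A4}. If $\beta>\beta^*$, this fails on some instance. Convergence also holds at $\beta=\theta$ when $abL<c_0$, provided that the code is nonnegative or $\theta>\frac23$.

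Moreover, for any signed code and any $0<\tau<\frac12$, Proposition~\ref{main} becomes false if $\sqrt{H_k}$ is replaced by $H_k^\tau$.
\end{cor}
\begin{proof}
We have $S_k\le\alpha_kH_k$, and $\sum_k\alpha_k^2\sqrt{H_k}<\infty$ exactly when $\beta<4\theta-2$. Apply Propositions \ref{main}, \ref{unstable} and \ref{counter}. For the last assertion, take $\theta<\frac23$ and $4\theta-2<\beta<\min\{\theta,(2\theta-1)/\tau\}$ in Proposition~\ref{counter}.
\end{proof}

\section{Conclusion}
We have extended the almost sure convergence of SRDO from bounded delays to growing delays and mixing times, and have found the critical growth exponent for every gradient code. The exponent depends on the code only through the presence of a negative decoding weight. In the range $4\theta-2<\beta<\theta$, every code drives the objective to its minimum, but only nonnegative codes guarantee that the iterates converge.

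We have not optimized the constant $c_0$, and the boundary case $\beta=4\theta-2\le\theta$ remains open for signed codes. The example of Proposition~\ref{counter} uses delays that depend on past iterates, and its dimension grows as $\beta$ approaches $4\theta-2$. We do not know the critical exponent of signed codes in a fixed dimension, or for delays chosen in advance.

\appendix
\subsection{Proof of Lemma~\ref{noise}}
Apply the inequality preceding \eqref{coco} to the functions $f^{(u)}/\Lambda$ with $y=x^*\in\Xs$, and sum with the weights $\gamma_u$. This gives $\|\nabla f^{(u)}(Z_m)-\nabla f^{(u)}(x^*)\|^2\le2\Lambda\phi_m/\gamma_{\min}$, which proves the first bound. In particular $\|\xi_i(k)\|\le\tau:=C'(1+\phi_m)^{1/2}$ on $I_m$.

For the second bound we adapt the bisection argument of M\'oricz \cite{Moricz}. For $k_m\le a\le b\le k_{m+1}$, put
\[
Y(a,b)=\max_i\Big\|\sum_{j=a}^{b-1}\alpha_j[\Phi(b,j)\xi(j)]_i\Big\|,\qquad Y^*(a,b)=\max_{a\le t\le b}Y(a,t),\qquad q(a,b)=\sum_{j=a}^{b-1}\alpha_j^2 .
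\]
The matrices are row stochastic, so $Y(a,c)\le Y(a,b)+Y(b,c)$. They are also deterministic, so for fixed $b$ and $i$ the summands are martingale differences bounded by $\alpha_j\tau$. Let $\|\cdot\|_4$ be the $L^4$ norm conditional on $\mathcal F_{k_m}$. Burkholder's inequality gives $\|Y(a,b)\|_4\le C_1\tau\sqrt{q(a,b)}$, where $C_1$ depends only on $n$ and $N$.

We show by induction on $c-a$ that $\|Y^*(a,c)\|_4\le C_2\tau\sqrt{q(a,c)}$, with $C_2=C_1/(1-2^{-1/4})$. The case $c=a$ is trivial. Otherwise choose $a\le b<c$ such that both $q(a,b)$ and $q(b+1,c)$ are at most $q(a,c)/2$. Then
\[
Y^*(a,c)\le Y(a,b+1)+\max\{Y^*(a,b),Y^*(b+1,c)\}.
\]
Bound the fourth power of the maximum by the sum of the fourth powers. The norm of the right side is then at most $(C_1+2^{-1/4}C_2)\tau\sqrt{q(a,c)}=C_2\tau\sqrt{q(a,c)}$. The lemma follows, since $\Xi_m=Y^*(k_m,k_{m+1})$.\hfill$\square$

\subsection{Proof of Lemma~\ref{errors}}
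Let $m\ge m_0-1$ and $\tilde F(x)=F(x)-\langle P_m,x\rangle$. Since $P_m=\nabla F(Z_m-P_m)$, the convex function $t\mapsto\tilde F(Z_m-tP_m)$ is least at $t=1$, and so is nonincreasing on $[0,1]$. As $\delta_m=\tilde F(Z_m)-\tilde F(Z_m-s_mP_m)$, we get
\[
0\le\delta_m\le s_m\langle g_m-P_m,P_m\rangle .
\]
In particular $\langle g_m,P_m\rangle\ge0$, and $\Psi_m\le s_m\langle g_m-P_m,g_m\rangle\le s_m\|g_m\|^2$.

For $y=Z_m-tP_m$ with $0\le t\le s_m$, the same monotonicity gives $\tilde F(Z_m)-\tilde F(y)\le\delta_m$ and $\langle\nabla\tilde F(y),Z_m-y\rangle\ge0$. The right side of \eqref{coco} does not change when $F$ is replaced by $\tilde F$. Hence
\begin{equation}\label{ray}
\omega(Z_m-tP_m,Z_m)^2\le2\delta_m/\gamma_{\min}\qquad(0\le t\le s_m).
\end{equation}
By the triangle inequality, $\omega(Z_m-tg_m,Z_m)\le C\sqrt{\Psi_m}$ for these $t$.

Let $d_m=\max_{i,i'}\|v_i(k_m)-v_{i'}(k_m)\|$. For $k_m\le k\le k_{m+1}$, unrolling \eqref{srdo} gives
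\[
v(k)=\Phi(k,k_m)v(k_m)-\sum_{j=k_m}^{k-1}\alpha_j\Phi(k,j)\hat g(j).
\]
With $t=\sum_{j=k_m}^{k-1}\alpha_j$, it follows from \eqref{split} and Assumption~\ref{A2} that
\begin{align}
\|v_i(k)-(Z_m-tg_m)\|&\le\Delta_m:=d_m+\Xi_m+\Lambda c_0\Omega_m,\label{near}\\
d_{m+1}&\le\rho d_m+2\Xi_m+2\Lambda c_0\Omega_m.\label{drec}
\end{align}
Bound \eqref{near} with $t=s_m$ also holds for the convex combination $Z_{m+1}$. We compare the estimates of epoch $m-1$ with $Z_m$ by passing through $Z_{m-1}$, and obtain for $m\ge m_0$
\begin{equation}\label{Orec}
\Omega_m\le\Delta_m+2\Delta_{m-1}+C\big(\sqrt{\Psi_m}+\sqrt{\Psi_{m-1}}\big).
\end{equation}

Write $[Y]=(\sum^Mw_m\E Y_m^2)^{1/2}$ and $\kappa=2/(1+\rho)\in(1,2]$. Take $c_0$ so small that $1+3\Lambda c_0\le\kappa^2$. Then the shifted sequence $(Y_{m-1})$ has norm at most $\kappa[Y]+C'$, for each of the sequences above. So \eqref{drec} and \eqref{Orec} give
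\[
(1-\kappa\rho)[d]\le C'+4[\Xi]+4\Lambda c_0[\Omega],\qquad[\Omega]\le C'+5[d]+5[\Xi]+5\Lambda c_0[\Omega]+C[\sqrt\Psi].
\]
Since $\kappa\rho<1$, the terms in $c_0[\Omega]$ can be absorbed for small $c_0$. This proves \eqref{Omega}.

Finally, \eqref{near} gives $D_m\le\Delta_m+2\Delta_{m-1}+s_m\|g_m\|+2s_{m-1}\|g_{m-1}\|$. Since $\Omega_m\le D_m$, the same argument applies with $D_m$ in place of $\Omega_m$ and $s_m\|g_m\|^2$ in place of $\Psi_m$. This proves \eqref{D}.\hfill$\square$

\subsection{Proof of Lemma~\ref{descent}}
We omit the index $m$ where no confusion can arise. By \eqref{Zstep}, smoothness and $\E_m\zeta=0$,
\[
\E_m\phi_{m+1}\le\phi-s\|g\|^2+\Lambda s\|g\|\E_m\Omega+\tfrac{3\Lambda}2\E_m\big[s^2\|g\|^2+\Xi^2+\Lambda^2s^2\Omega^2\big].
\]
Young's inequality and $s\le1/(6\Lambda)$ give \eqref{da}.

For \eqref{db}, let $\tilde F$ be as in the previous proof. Put $Y=Z_m-sP$, $Q=g-P$ and $Q'=\nabla F(Y)-g$. These are $\mathcal F_{k_m}$-measurable, and $\|Q'\|^2\le C\delta$ by \eqref{ray}. Since $\env F$ is convex with gradient $P$ at $Z_m$,
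\[
G_{m+1}-G_m\le\tilde F(Z_{m+1})-\tilde F(Z_m)=\tilde F(Z_{m+1})-\tilde F(Y)-\delta .
\]
We have $\nabla\tilde F(Y)=Q+Q'$ and $Z_{m+1}-Y=-(sQ+\zeta+se)$. By smoothness and Young's inequality,
\begin{align*}
\E_m\tilde F(Z_{m+1})-\tilde F(Y)&\le-s\|Q\|^2+s\|Q\|\|Q'\|+\Lambda s(\|Q\|+\|Q'\|)\E_m\Omega\\
&\qquad+\tfrac{3\Lambda}2\E_m\big[s^2\|Q\|^2+\Xi^2+\Lambda^2s^2\Omega^2\big]\\
&\le-\tfrac12s\|Q\|^2+Cs\delta+C\,\E_m[s\Omega^2+\Xi^2].
\end{align*}
Taking $Cc_0\le\frac12$ proves \eqref{db}.

For \eqref{dc}, expand $\|Z_{m+1}-x^*\|^2$ with the second form of \eqref{Zstep}. Then use $\|Z_{m+1}-Z_m\|\le D$ and $\langle g,Z_m-x^*\rangle\ge\phi$.

For \eqref{dd} we use a three-point inequality that is standard for delayed gradient methods (see, e.g., \cite{FJ}). By convexity and smoothness, each component $f$ satisfies
\[
\langle\nabla f(y),Z_m-x^*\rangle\ge f(Z_m)-f(x^*)-\tfrac12\|y-Z_m\|^2 .
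\]
The weights $\Theta_{jl}$ are nonnegative, so we may multiply by them and sum. For $k\in I_m$ this gives
\[
\langle\hat g_i(k),Z_m-x^*\rangle\ge f^{(\iota_i(k))}(Z_m)-f^{(\iota_i(k))}(x^*)-\tfrac12\Lambda D^2 .
\]
The difference of function values has conditional mean $\phi$. Expanding $\|Z_{m+1}-x^*\|^2$ with the first form of \eqref{Zstep} proves \eqref{dd}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{TBA} J. N. Tsitsiklis, D. P. Bertsekas and M. Athans, ``Distributed asynchronous deterministic and stochastic gradient optimization algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 31, 1986.
\bibitem{Tandon} R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, ``Gradient coding: Avoiding stragglers in distributed learning,'' \emph{ICML}, 2017.
\bibitem{ARE} E. Atallah, N. Rahnavard and C. Enyioha, ``Straggler-robust distributed optimization with the parameter server utilizing coded gradient,'' arXiv:2007.13688, 2020.
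\bibitem{ARE2} E. Atallah, N. Rahnavard and C. Enyioha, ``Straggler-robust distributed optimization in parameter-server networks,'' arXiv:2108.09173, 2021.
\bibitem{Zhou} Z. Zhou, P. Mertikopoulos, N. Bambos, P. W. Glynn and Y. Ye, ``Distributed stochastic optimization with large delays,'' arXiv:2107.02919, 2021.
\bibitem{Redder} A. Redder, A. Ramaswamy and H. Karl, ``Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays,'' arXiv:2305.07091, 2023.
\bibitem{Wu} X. Wu, S. Magn\'usson, H. R. Feyzmahdavian and M. Johansson, ``Delay-adaptive step-sizes for asynchronous learning,'' \emph{ICML}, 2022.
\bibitem{MBEW} K. Mishchenko, F. Bach, M. Even and B. Woodworth, ``Asynchronous SGD beats minibatch SGD under arbitrary delays,'' \emph{NeurIPS}, 2022.
\bibitem{KSJ} A. Koloskova, S. U. Stich and M. Jaggi, ``Sharper convergence guarantees for asynchronous SGD for distributed and federated learning,'' \emph{NeurIPS}, 2022.
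\bibitem{Zheng} X. Zheng, T. Javidi and B. Touri, ``Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need,'' arXiv:2603.02639, 2026.
\bibitem{Su} X. Su and J. Li, ``Pipelined gradient coding,'' arXiv:2607.20739, 2026.
\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Automat. Control}, vol. 54, 2009.
\bibitem{Ou} H. Ou-azzou, I. Kissami and E. H. Bergou, ``Binary cyclic gradient coding: Exact recovery and robustness to compression,'' arXiv:2610.20087, 2026.
\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{Blackwell} D. Blackwell, ``Finite non-homogeneous chains,'' \emph{Ann. of Math.}, vol. 46, 1945.
\bibitem{RS} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, Academic Press, 1971.
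\bibitem{MIM} K. Mishchenko, F. Iutzeler and J. Malick, ``A distributed flexible delay-tolerant proximal gradient algorithm,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{DD} D. Davis and D. Drusvyatskiy, ``Stochastic model-based minimization of weakly convex functions,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
\bibitem{Assouad} P. Assouad, ``Plongements lipschitziens dans $\R^n$,'' \emph{Bull. Soc. Math. France}, vol. 111, 1983.
\bibitem{BP} J. Bolte and E. Pauwels, ``Curiosities and counterexamples in smooth convex optimization,'' \emph{Math. Program.}, vol. 195, 2022.
\bibitem{Erdos} P. Erd\H os, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol. 51, 1945.
\bibitem{Moricz} F. M\'oricz, ``Moment inequalities and the strong laws of large numbers,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 35, 1976.
\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson, ``Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees,'' arXiv:2109.04522, 2021.
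\end{thebibliography}
\end{document}
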